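\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lb}{\overline{\ell}}
\newcommand{\Env}{\mathcal{E}}

\title{Optimal Belief Diversity and Guaranteed Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which beliefs are best for cooperation in a Prisoner's Dilemma where some players are honest, betraying them is morally costly, and the loss from being betrayed is private information. A designer observes the share of honest players, but not the losses, and may send arbitrarily correlated discrete private signals. She maximizes the probability that two strategic players both cooperate in the worst equilibrium. We solve her problem explicitly, although the game is not supermodular. We assume that losses have a monotone hazard rate and can exceed the gain from defection, that small losses satisfy a shape condition (as uniform losses then do), and that the prior allows shares at which cooperation is dominant. The optimal value is approached by announcing low shares publicly and pooling high shares under private signals that leave first-order beliefs almost identical. When signals may instead depend on each player's own honesty, we find the largest guaranteed rates of mutual and of individual cooperation under the hazard rate condition alone.
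\end{abstract}

\section{Introduction}

People who would readily cheat another cheat often hesitate to cheat someone decent. A few honest individuals can therefore discipline many opportunists, as long as nobody is sure who they are. How far this discipline reaches depends on beliefs. A player may have some trust in his partner and still defect, for fear that the partner is an opportunist who does not trust him. An agency that knows how common honesty is can shape these beliefs: it can publish its findings, withhold them, or tell different people different things. What should it do if it wants cooperation and cannot count on the players to settle on a good equilibrium?

\citet{LL} introduced a game in which this question can be posed. An honest player always cooperates. A strategic player faces a Prisoner's Dilemma, privately knows his loss from being betrayed, and bears a moral cost if he betrays an honest partner. His \emph{trust} is the probability he assigns to such a partner. Lukyanov and Li compare commonly known trust with independently drawn trust. For uniform distributions, they conclude that diversity hurts at low trust and helps at high trust, and they end by suggesting that information about honesty could be used to promote cooperation. Common and independent beliefs, however, are just two of many possibilities. We keep their game and optimize over all discrete signal structures that are independent of the losses, judging each by its worst equilibrium.

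Two features make this difficult. First, because losses are private, a signal induces a whole distribution of behavior, and the designer cannot recommend an action. Second, cooperation decisions are strategic complements for trusting players and strategic substitutes for distrustful ones. The designer may match the two kinds with each other, so a smallest equilibrium need not exist.

Our main results assume that the hazard rate of losses is monotone, that losses can exceed the gain from defection, and that small losses satisfy a shape condition. Uniform losses whose range exceeds that gain satisfy all three. We first compute a critical level of trust $\pi^*$ (Lemma~\ref{lem:threshold}). We then bound the guaranteed probability of mutual cooperation by an explicit function of the distribution of trust, whatever the higher-order beliefs (Proposition~\ref{prop:expost}). If trust is always below $\pi^*$, no form of diversity improves on common beliefs. At any trust above $\pi^*$, an arbitrarily small amount of diversity can make full cooperation the only equilibrium.

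Proposition~\ref{prop:exante} solves the disclosure problem for every prior that allows shares at which cooperation is dominant. The designer should announce low shares publicly and pool as many high shares as she can while keeping trust in the pool above $\pi^*$. Within the pool, she should send private signals that say almost nothing about honesty but destroy common knowledge of trust. The association of common beliefs with low trust, and of diversity with high trust, thus reappears as a property of optimal policy.

The key step is Proposition~\ref{prop:bad}. One might hope to economize on trust by giving much of it to a few players, who then pull their partners into partial cooperation. We show that every environment has an equilibrium in which this hope fails for the players whose decisions are complements. What they do in that equilibrium could be obtained from almost common beliefs, with odds of honesty that are smaller in the increasing convex order.

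Finally, we let signals depend on who is honest. Using only the hazard rate condition, Proposition~\ref{prop:partner} gives the largest guaranteed rates of mutual and of individual cooperation at every level of honesty. Proposition~\ref{prop:rigid} shows that, at the critical level of trust, the useful diversity must be of higher order: neither public nor independent signals can supply it.

\subsection{Literature review}

Information design in games is usually studied under the designer's preferred equilibrium \citep{BM}. \citet{MPT} allow adversarial selection. The closest general result is due to \citet{MOT}, who solve the adversarial problem in binary-action supermodular games whose players have no private information of their own. With a convex potential and objective, it is optimal for all players to take the same action, and \citet{MOTgg} implement such an outcome with a global game. \citet{FC} treat networks, and \citet{HLR} design incentives and information jointly. Our pool of high states is the counterpart of the event on which everyone takes the high action in \citet{MOT}. Their theorems do not apply here, since our players have payoff types that the designer cannot see and the game is not supermodular. Our optimal outcome also differs, in that players miscoordinate outside the pool.

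Among papers with privately informed players, \citet{IP} characterize optimal public disclosure in games of regime change. \citet{KMY} show that public messages can replace private ones when the designer observes the players' types, which ours does not. \citet{KS} and \citet{BDK} study how diversity and similarity affect coordination. We know of no earlier explicit solution of a worst-equilibrium problem that combines unrestricted private signals, unobserved payoff types, and both complements and substitutes.

Several of our tools are borrowed. The level $\pi^*$ is where full cooperation starts to maximize a potential. This is the selection criterion of \citet{FMP} for the global games of \citet{CvD}, and the random-utility dominance of \citet{Peski}. Lemma~\ref{lem:ladder} adapts P\k{e}ski's contagion argument, which builds on \citet{Morris}, and we do not claim it as new. Finding an equilibrium by maximizing an expected potential is the idea of \citet{Ui}. Convex price functions, concavification and censorship of high states come from single-receiver persuasion \citep{DM,KG,KMZ}. Our contribution lies in the upper bounds, which show that no signal structure improves on a combination of these devices.

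\medskip
Section~\ref{sec:model} sets up the model. Section~\ref{sec:eq} studies equilibria under common and diverse beliefs, and Section~\ref{sec:coop} derives the optimal policy. Section~\ref{sec:disc} contains extensions and open questions, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Model}\label{sec:model}

The payoffs are those of \citet{LL}. Two players choose to cooperate ($C$) or defect ($D$). An honest player chooses $C$. A strategic player with loss $\ell$ receives
\begin{center}
\begin{tabular}{c|ccc}
 & strategic partner, $D$ & strategic partner, $C$ & honest partner\\ \hline
$D$ & $0$ & $b$ & $b-m$\\
$C$ & $-\ell$ & $1$ & $1$
\end{tabular}
\end{center}
where $c=b-1$ and $k=1+m-b$ are positive. Losses are privately observed. They are drawn independently of each other and of everything else from a distribution $F$ with a continuous positive density $f$ on $[0,\lb]$. Write $h=f/(1-F)$.

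\begin{definition}
An \emph{environment} $\Env$ consists of disjoint finite or countable signal sets $T_1,T_2$, a distribution $\mu$ on $T_1\times T_2$ under which every signal has positive probability, and a \emph{trust} $\pi(t)\in[0,1)$ for each signal, such that $\pi/(1-\pi)$ has finite mean. A strategic player with signal $t$ believes that his partner is honest with probability $\pi(t)$. Otherwise, he believes that the partner is strategic and has a signal drawn from $\mu(\cdot\mid t)$.
\end{definition}

Thus $\mu$ describes a meeting of two strategic players. Common beliefs correspond to identical signals and trust, and the diverse beliefs of \citet{LL} to a product measure $\mu$.

Pick one of the two players at random, and let $t$ be his signal and $\tilde t$ his partner's. The operator $\E$ averages over $(t,\tilde t)$. For a function $u$ of signals, we write $u=u(t)$ and $\tilde u=u(\tilde t)$. We write $\E[u;A]$ for $\E[u\mathbf 1_A]$, where a set of signals $A$ stands for the event $t\in A$. Since $(t,\tilde t)$ is exchangeable, bounded functions satisfy
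\begin{equation}\label{eq:swap}
\E[u(\tilde v-v)]=\tfrac12\E[(u-\tilde u)(\tilde v-v)].
\end{equation}

Let $p(t)$ be the probability that a strategic player with signal $t$ cooperates, and let $q=1-p$.

\begin{definition}
The \emph{guaranteed rates of mutual and individual cooperation} are
\[
V_2(\Env)=\inf\E[p\tilde p],\qquad V_1(\Env)=\inf\E[p],
\]
where each infimum is over all Bayesian Nash equilibria, symmetric or not.
\end{definition}

We use three assumptions. The first, taken from \citet{LL}, is maintained throughout. The other two are invoked where needed.

\begin{assumption}[Monotone hazard rate]\label{A1}
The function $h$ is nondecreasing.
\end{assumption}

\begin{assumption}[Large losses]\label{A2}
$\lb>c$.
\end{assumption}

\begin{assumption}[Moderate substitution]\label{A3}
Let $e(\ell)=(\ell-c)h(\ell)$. On $[0,c]$, we have $e>-1$, and
\[
\psi(\ell)=F(\ell)\,\frac{1+e(\ell)}{1-e(\ell)}
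\]
is nondecreasing.
\end{assumption}

Assumption~\ref{A2} says that there is a coordination problem. Without it, anyone willing to cooperate with a cooperator would also cooperate with a defector. The number $e(\ell)$ is the slope of the best-response cutoff at a symmetric common-belief equilibrium with cutoff $\ell$. Assumption~\ref{A3} holds if this slope starts above $-1$ and rises with $\ell$. For uniform losses, $e(\ell)=(\ell-c)/(\lb-\ell)$, so all three assumptions hold as soon as $\lb>c$.

\section{Characterizing Equilibria}\label{sec:eq}

\subsection{Preliminary observations}

We measure trust by the \emph{index}
\begin{equation}
y=\frac{k\pi}{1-\pi}-c\ \ge\ -c,
\end{equation}
which is positive exactly when $\pi>c/m$. If a strategic partner defects with probability $d$, the gain from cooperating is $(1-\pi)[y-(\ell-c)d]$. For $d>0$, a player therefore defects with probability
\[
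\beta(y,d)=1-F(c+y/d).
\]
Define $\beta(y,0)$ as the limit for $d\downarrow0$. A function $q$ describes an equilibrium if and only if
\begin{equation}\label{eq:eq}
q(t)=\beta(y(t),d(t)),\qquad d(t)=\E[\tilde q\mid t],
\end{equation}
except that $q(t)$ is unrestricted when $y(t)=d(t)=0$.

Let $q_0=1-F(c)$, and divide the signals into
\[
H=\{t:y(t)>0\},\qquad L=\{t:y(t)\le0\}.
\]
On $H$, the response $\beta$ is nondecreasing in $d$ and at most $q_0$. On $L$, it is nonincreasing in $d$ and at least $q_0$. It is always continuous in $d$ and nonincreasing in $y$. For $q\in[0,1]$, put
\[
Z(q)=F^{-1}(1-q)-c,\qquad R(q)=qZ(q).
\]
The function $Z$ is strictly decreasing. If $q=\beta(y,d)$, then
\begin{equation}\label{eq:foc}
y\ge Z(q)d\quad\text{when }q<1,\qquad\qquad y\le Z(q)d\quad\text{when }q>0.
\end{equation}
In particular, $R(q)$ is the index at which a common defection rate $q$ reproduces itself. With $\ell=F^{-1}(1-q)$,
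\begin{equation}\label{eq:Rprime}
R'(q)=\ell-c-1/h(\ell).
\end{equation}
Hence $R$ is strictly concave, with $R(0)=0$ and $R(1)=-c$.

Under Assumption~\ref{A2}, we have $q_0>0$ and $Z(q_0)=0$, and $R$ attains its maximum $\bar y$ at some $\bar q\in(0,q_0)$. Define
\begin{equation}\label{eq:ystar}
\Phi(q)=\int_0^q\frac{\dd u}{Z(u)},\qquad
y^*=\max_{0<q<q_0}\frac{q^2}{2\Phi(q)},\qquad
\pi^*=\frac{c+y^*}{m+y^*}.
\end{equation}
Thus $\pi^*$ is the trust whose index is $y^*$. Because $Z$ is Lipschitz, $\Phi(q_0)=\infty$.

\begin{lemma}\label{lem:threshold}
Under Assumptions~\ref{A1} and~\ref{A2}, the maximum in \eqref{eq:ystar} is attained at a unique point $q^*$, and $q^*>\bar q$. Moreover, $y^*=R(q^*)<\bar y$, and
\begin{equation}\label{eq:half}
Z(q)\Phi(q)\ge q/2\quad\text{for }q\in[0,q^*],\quad\text{with equality at }q^*.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:threshold}.\end{proof}

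\subsection{Common beliefs}

For $y\in[-c,\bar y]$, let $\delta(y)$ be the solution of $R(q)=y$ in $[\bar q,1]$, and let
\[
M(y)=(1-\delta(y))^2.
\]
As the inverse of a decreasing concave function, $\delta$ is decreasing and concave. Both $1-\delta$ and $M$ are therefore increasing and convex. The next lemma extends the analysis of common beliefs in \citet{LL} to asymmetric equilibria.

\begin{lemma}\label{lem:common}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item If $e>-1$ on $[0,c]$, every environment whose indices are all negative has a unique equilibrium.
\item Let it be commonly known that both players have index $y$. If $y<0$, suppose that $e>-1$ on $[0,c]$. Then $V_1=1-\delta(y)$ and $V_2=M(y)$ for $y\le\bar y$, while $V_1=V_2=1$ for $y>\bar y$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:common}.\end{proof}

\subsection{Diverse beliefs}

Common beliefs guarantee full cooperation only above $\bar y$. A little diversity lowers this requirement to $y^*$. For integers $N>w\ge1$, a \emph{$(w,N)$-ladder} draws $\theta$ uniformly from $\{1,\dots,N\}$ and shows player $i$ the number $\theta+\xi_i$. The noises $\xi_1,\xi_2$ are uniform on $\{0,\dots,w-1\}$, and all three draws are independent.

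\begin{lemma}\label{lem:ladder}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $y_1>(1+1/w)y^*$. In a $(w,N)$-ladder, suppose that the signals $1,\dots,w$ have index at least $\lb-c$ and all others have index at least $y_1$. Then $q=0$ in every equilibrium.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:ladder}.\end{proof}

Cooperation is dominant on the lowest rungs and spreads upward from there. When $N$ is large, these rungs are rare.

Lemmas~\ref{lem:common} and~\ref{lem:ladder} tell us how much trust is enough. A defection rate $a\in[q^*,q_0)$ can be guaranteed with the index $R(a)$. Defection can be eliminated with an index just above $R(q^*)$. So, in the limit, $R(\max\{a,q^*\})$ suffices to hold defection to at most $a$. The next result is the converse, for arbitrary environments.

\begin{proposition}\label{prop:bad}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Every environment admits an equilibrium $q$ satisfying \eqref{eq:eq} at all signals, and a function $a:H\to[0,q_0)$ with $a\le q$, such that
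\begin{equation}\label{eq:major}
\E\bigl[P\bigl(R(\max\{a,q^*\})\bigr);H\bigr]\le\E[P(y);H]
\end{equation}
for every nondecreasing convex function $P$ on $[0,\infty)$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:bad}.\end{proof}

Individual incentive constraints cannot yield \eqref{eq:major}, since they are consistent with full cooperation at any positive index. The proof chooses $a$ to maximize a potential for the trusting players. This adds one collective constraint: the potential cannot rise if all defection rates below $q^*$ are raised to $q^*$ together. Each such player's index is then divided between his individual constraint and the collective one, in the proportions $\Phi(a)/\Phi(q^*)$ and $1-\Phi(a)/\Phi(q^*)$. With these proportions, every term that depends on who meets whom has the right sign.

\section{Maximizing the Probability of Cooperation}\label{sec:coop}

We first take the distribution of trust as given, and then let the designer choose it through disclosure. One formula serves both purposes. Let $\gamma$ be a distribution on $[-c,\infty)$ with finite mean and quantile function $Y$. Define
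\begin{equation}\label{eq:Gamma}
\sigma=\min\Bigl\{s\in[0,1]:\int_s^1\bigl(Y(r)-y^*\bigr)\dd r\ge0\Bigr\},\qquad
\Gamma(\gamma)=\int_0^\sigma M(Y(s))\,\dd s+1-\sigma.
\end{equation}
Here $1-\sigma$ is the mass of the largest upper tail whose mean is at least $y^*$. For $s<\sigma$ we have $Y(s)<y^*$, so $M(Y(s))$ is well defined.

\subsection{Cooperation for a given distribution of trust}

\begin{proposition}\label{prop:expost}
Let Assumptions~\ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item Every environment in which $y(t)$ has distribution $\gamma$ satisfies $V_2\le\Gamma(\gamma)$.
\item If every signal has trust below $\pi^*$, this bound is attained by common beliefs with the same distribution of trust.
\item For every $\pi\in(\pi^*,1)$, there are environments with $V_2=1$ in which, with probability arbitrarily close to one, both players have trust exactly $\pi$.
\end{enumerate}
\end{proposition}
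\begin{proof}See Appendix~\ref{pf:expost}.\end{proof}

For uniform losses,
\[
\bar y=\frac{(\lb-c)^2}{4\lb},\qquad
y^*=\frac{(\lb-c)^2}{\lb}\max_{0<u<1}\frac{u^2}{-2\ln(1-u)}\approx0.2036\,\frac{(\lb-c)^2}{\lb}.
\]
Take $m=50$, $b=3$ and $\lb=8$, as in Figure~1 of \citet{LL}. Then $\pi^*\approx0.057$. If trust is always below this level, no environment guarantees mutual cooperation in more than $22\%$ of meetings. Just above it, common beliefs still guarantee about $21\%$, whereas a ladder guarantees $100\%$.

\subsection{Optimal disclosure from an ex ante perspective}

Let the share of honest players $\pi$ be drawn from a prior $G$ on $[0,1]$. Given $\pi$, each player is honest independently with probability $\pi$. A \emph{policy} assigns to each $\pi$, measurably, a distribution over pairs of private signals from fixed countable sets. Given $\pi$, the signals are independent of the players' honesty. The designer commits to the policy, and the players update by Bayes' rule.

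Conditional on both players being strategic, the share has distribution
\[
\widehat G(\dd\pi)\propto(1-\pi)^2G(\dd\pi).
\]
A policy induces the environment in which $\mu$ is the law of the signals under $\widehat G$. A strategic player's posterior odds of an honest partner are
\[
\frac{\int\pi(1-\pi)\Pr(t\mid\pi)\,\dd G}{\int(1-\pi)^2\Pr(t\mid\pi)\,\dd G}.
\]
Writing $y(\pi)$ for the index of the true share, we obtain
\begin{equation}\label{eq:bayes}
y(t)=\E_{\widehat G}[\,y(\pi)\mid t\,].
\end{equation}
Let $\gamma_G$ be the distribution of $y(\pi)$ under $\widehat G$. It has a finite mean. We can now state our main result.

\begin{proposition}\label{prop:exante}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Suppose that $G$ gives positive probability to the interval $\bigl(\lb/(k+\lb),1\bigr)$, on which cooperation is dominant.
\begin{enumerate}
\item Under Assumption~\ref{A3}, the supremum of $V_2$ over all policies is $\Gamma(\gamma_G)$. It is approached by policies with finitely many signals of the following form. Below the quantile $\sigma$ of $\widehat G$, the share is announced publicly, up to fine rounding. Above a quantile just beyond $\sigma$, the designer announces publicly only that the share is high, and sends private signals that form a ladder.
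\item If $G$ is supported on $[c/m,1]$, the same conclusions hold without Assumption~\ref{A3}. These policies then also approach the supremum of $V_1$, which is given by \eqref{eq:Gamma} with $1-\delta$ in place of $M$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:exante}.\end{proof}

The condition on $G$ holds for every prior with a positive density. The supremum ranges over policies that treat the players differently and correlate their signals in any way. The near-optimal policies use little of this freedom. Their signals are conditionally independent and identically distributed, so they can be sent to a population before anyone knows who will meet whom.

\section{Discussion: Extensions and Open Questions}\label{sec:disc}

\subsection{Information about the partner}

Suppose now that each player is honest independently with a known probability $\varepsilon\in(0,1)$. The designer observes who is honest, and her discrete signals may depend on both players' honesty in any way. As before, $V_1$ and $V_2$ refer to meetings of two strategic players. (A signal that is sent only when the partner is honest leads to cooperation and has no effect on those meetings.) Put $y^*=0$ if $\lb\le c$, and define
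\[
B=\frac{k\varepsilon}{1-\varepsilon},\qquad x^*=c+y^*,\qquad
J(x)=\begin{cases}F(2x)/2&\text{if }0\le x<x^*,\\ 1&\text{if }x\ge x^*.\end{cases}
\]
Let $\operatorname{cav}J$ be the least concave majorant of $J$ on $[0,\infty)$.

\begin{proposition}\label{prop:partner}
Under Assumption~\ref{A1} alone, the suprema over all such signal structures are
\[
\sup V_2=\min\{1,B/x^*\},\qquad \sup V_1=(\operatorname{cav}J)(B).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{pf:partner}.\end{proof}

Two kinds of meetings suffice. In the first, the players have just enough trust to guarantee full cooperation. In the second, one player is told that his partner is strategic, and any trust goes to the other. So if the goal is individual cooperation, extreme diversity can be best when honesty is scarce. In the parametric example of \citet{LL}, losses are uniform on $[0,1]$ and $b\ge2$. Then $\sup V_1=B$ for $B\le1/2$, while the symmetric equilibrium under common beliefs solves $p(b-p)=B$. As $\varepsilon\to0$, optimal diversity multiplies individual cooperation by $b$.

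\subsection{Which kind of diversity helps}

A long ladder gives almost everyone the same trust without making this fact commonly known. At the critical level, neither feature can be avoided. Call the signals \emph{public} if each player's signal determines his partner's; the two may still differ in trust. Call them \emph{independent} if $\mu$ is a product measure.

\begin{proposition}\label{prop:rigid}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item Along any sequence of environments with $\limsup\E[y]\le y^*$ and $V_1\to1$, we have $\E|y-y^*|\to0$.
\item There is $\eta>0$ such that $V_2\le V_1\le1-\eta$ in every environment with public or independent signals and $\E[y]\le y^*+\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:rigid}.\end{proof}

The second part covers, for any discrete distribution of trust, all three kinds of beliefs considered by \citet{LL}: common, independent, and different but commonly known.

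\subsection{The role of the assumptions}

The monotonicity of $\psi$ may look technical. Given the other conditions, it is necessary as well as sufficient for Proposition~\ref{prop:expost}.

\begin{proposition}\label{prop:sharp}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $e>-1$ on $[0,c]$. If $\psi$ is not nondecreasing on $[0,c]$, some environment with two signals per player and negative indices has $V_2>\E[M(y)]=\Gamma(\gamma)$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:sharp}.\end{proof}

Three questions remain open. First, if the distribution of trust straddles $\pi^*$ and must be preserved exactly, Proposition~\ref{prop:expost} gives only an upper bound. Second, we have not solved the disclosure of the population share when $\lb\le c$. Nor have we solved it for priors with shares below $c/m$ when the goal is $V_1$ or Assumption~\ref{A3} fails. Third, our designer only sends signals, and one who could ask the players about their losses might do better.

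\section{Conclusion}\label{sec:concl}

We have determined how much mutual cooperation information about the share of honest players can guarantee, under three conditions on losses and a support condition on the prior. Below a critical level of trust, common knowledge is the best of all belief structures. Above it, slight uncertainty about the partner's beliefs can remove every equilibrium with defection. A designer should therefore be open about bad news, pool good news as widely as the critical level permits, and keep the resulting trust from being commonly known.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:threshold}}\label{pf:threshold}

Let $Q(q)=R(q)\Phi(q)-q^2/2$. Then $Q(0)=0$ and $Q'=R'\Phi$. Hence $Q$ is positive on $(0,\bar q]$ and strictly decreasing on $[\bar q,q_0)$.

The ratio $q^2/(2\Phi(q))$ is positive and tends to zero at both ends of $(0,q_0)$, so it has an interior maximizer. Its derivative is $Q/(Z\Phi^2)$. The maximizer is therefore the unique zero $q^*$ of $Q$ in $(0,q_0)$, and $q^*>\bar q$. The equation $Q(q^*)=0$ gives $y^*=R(q^*)$, which is below $\bar y$. The inequality $Q\ge0$ on $[0,q^*]$ gives \eqref{eq:half}. \qed

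\subsection{Proof of Lemma \ref{lem:common}}\label{pf:common}

\emph{Part 1.} When $y<0$, every best response lies in $[q_0,1]$. As a function of $\ln d$, the continuous function $\ln\beta(y,d)$ has derivative $e(c+y/d)$ where $c+y/d>0$, and is zero elsewhere. Its Lipschitz constant is thus at most $\max_{[0,c]}|e|<1$. Conditional expectation does not increase the distance $\sup_t|\ln q^1(t)-\ln q^2(t)|$ between two profiles. So the best-response map is a contraction on the complete space of $[q_0,1]$-valued profiles.

\emph{Part 2.} For $y\le\bar y$, the constant profile $\delta(y)$ is an equilibrium. If $y<0$, it is the only one by Part~1.

If $y=0$, a signal with $q>q_0$ must have $d=0$. Its possible partners would then have $q=0$ and $d>0$, contrary to $\beta(0,d)=q_0>0$. Hence $q\le q_0=\delta(0)$.

If $y>0$, the zero profile is an equilibrium. In any equilibrium, $u=\sup_tq(t)$ satisfies $u\le\beta(y,u)$. If $u>0$, then \eqref{eq:foc} gives $y\le Z(\beta(y,u))u\le R(u)$. This forces $y\le\bar y$ and $u\le\delta(y)$. \qed

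\subsection{Proof of Lemma \ref{lem:ladder}}\label{pf:ladder}

Let $\zeta=\xi_2-\xi_1$. It is symmetric, and $\Pr(\zeta=i)\le1/w$ for every $i$. Define functions $r^0,r^1,\dots$ on the integers. All of them vanish for $n\le w$, and for $n>w$,
\[
r^0(n)=q_0,\qquad r^{j+1}(n)=\beta\bigl(y_1,\E\,r^j(n+\zeta)\bigr).
\]
By induction, $r^j(n)$ is nondecreasing in $n$ and nonincreasing in $j$. The limit $r$ is nondecreasing and satisfies $r(n)=\beta(y_1,\E\,r(n+\zeta))$ for $n>w$.

We claim that in any equilibrium, each player's defection probability at signal $n$ is at most $r^j(n)$. This is clear for $j=0$, and for $n\le w$. At a signal $n>w$, the posterior of $\theta$ is uniform on $\{n-w+1,\dots,\min(n,N)\}$. The partner's signal is therefore stochastically dominated by $n+\zeta$. If the claim holds for $j$, then $d(n)\le\E\,r^j(n+\zeta)$, and the monotonicity of $\beta$ gives the claim for $j+1$.

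It remains to show that $r=0$. Put $\Delta_n=r(n)-r(n-1)\ge0$ and $S=\sum_n\Delta_n\le q_0$. If $\Delta_n>0$, then \eqref{eq:foc} gives $y_1\le Z(r(n))\,\E\,r(n+\zeta)$. Since $Z$ is decreasing,
\[
y_1\bigl[\Phi(r(n))-\Phi(r(n-1))\bigr]\le\Delta_n\,\E\,r(n+\zeta)=\Delta_n\sum_i\Delta_i\Pr(\zeta\ge i-n).
\]
Summing over $n$ and symmetrizing in $n$ and $i$,
\[
y_1\Phi(S)\le\frac12\sum_{n,i}\Delta_n\Delta_i\bigl[1+\Pr(\zeta=i-n)\bigr]\le\Bigl(1+\frac1w\Bigr)\frac{S^2}{2}.
\]
Thus $\Phi(S)$ is finite. By \eqref{eq:ystar}, the right side is at most $(1+1/w)y^*\Phi(S)$. As $y_1>(1+1/w)y^*$, we conclude that $S=0$. \qed

\subsection{Proof of Proposition \ref{prop:bad}}\label{pf:bad}

\emph{Step 1: the function $a$.} Consider functions $u$ that equal $q_0$ on $L$ and take values in $[0,q_0]$ on $H$. They form a compact metrizable set in the product topology. On this set, define
\begin{equation}\label{eq:W}
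W(u)=\tfrac12\E[u\tilde u]-\E[y\Phi(u);H].
\end{equation}
By bounded convergence and Fatou's lemma, $W$ is upper semicontinuous. It is finite when $u=0$ on $H$. So it has a maximizer $a$, and $a<q_0$ on $H$.

As a function of the single coordinate $u(t)$, $t\in H$, the objective is a constant plus a positive multiple of $u(t)\E[\tilde u\mid t]-y(t)\Phi(u(t))$. This expression is strictly concave, with maximizer $\beta(y(t),\E[\tilde u\mid t])$. Hence, using \eqref{eq:foc},
\begin{equation}\label{eq:local}
a=\beta(y,\E[\tilde a\mid t])\qquad\text{and}\qquad y\ge Z(a)\,\E[\tilde a\mid t]\qquad\text{on }H.
\end{equation}

\emph{Step 2: the equilibrium.} Consider the profiles with $a\le q\le q_0$ on $H$ and $q_0\le q\le1$ on $L$. They form a nonempty compact convex set, and each satisfies $q\ge a$ everywhere. By \eqref{eq:local} and the properties of $\beta$, the continuous map $q\mapsto\beta(y,\E[\tilde q\mid t])$ takes this set into itself. The Schauder--Tychonoff theorem gives a fixed point, which is the required equilibrium.

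\emph{Step 3: the weights.} Let $v=\max\{a,q^*\}$, $g=v-a$ and $A=\{t:a(t)<q^*\}\subseteq H$. Write $P'$ for the right derivative of $P$, and put
\[
\Lambda=P'(y^*),\qquad \nu=\frac{\Lambda}{2\Phi(q^*)}.
\]
On $H$, define $\lambda=P'(R(v))$ and $\kappa=\lambda Z(v)$. On $L$, where $v=q_0$, define $\kappa=0$. Both $R$ and $Z$ are positive and decreasing on $[q^*,q_0)$, so $\kappa$ is a nonincreasing function of $v$. By the equality in \eqref{eq:half}, its value at $v=q^*$ is $\Lambda Z(q^*)=\nu q^*$. Consequently,
\begin{equation}\label{eq:kappa}
\kappa\le\nu v\ \text{ everywhere},\qquad\qquad \lambda=\Lambda\ \text{ and }\ \kappa=\nu q^*\ \text{ on }A.
\end{equation}
Convexity gives $P(y)\ge P(R(v))+\lambda(y-R(v))$ on $H$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\E[\lambda y;H]\ge\E[\kappa v],
\end{equation}
because $\E[\kappa v]=\E[\lambda R(v);H]$.

\emph{Step 4: combining the constraints.} The inequality $W(a)\ge W(v)$ reads
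\[
\E\bigl[y(\Phi(q^*)-\Phi(a));A\bigr]\ge\tfrac12\E[v\tilde v-a\tilde a]=\tfrac12\E[g(\tilde v+\tilde a)].
\]
Multiplying by $2\nu$,
\begin{equation}\label{eq:c1}
\E\Bigl[\lambda y\Bigl(1-\frac{\Phi(a)}{\Phi(q^*)}\Bigr);A\Bigr]\ge\nu\,\E[g(\tilde v+\tilde a)].
\end{equation}
On $A$, relations \eqref{eq:local}, \eqref{eq:half} and \eqref{eq:kappa} give
\begin{equation}\label{eq:c2}
\lambda y\,\frac{\Phi(a)}{\Phi(q^*)}\ge2\nu\,\Phi(a)Z(a)\,\E[\tilde a\mid t]\ge\nu a\,\E[\tilde a\mid t]=(\kappa-\nu g)\,\E[\tilde a\mid t].
\end{equation}
On $H\setminus A$, where $g=0$, relation \eqref{eq:local} gives $\lambda y\ge(\kappa-\nu g)\E[\tilde a\mid t]$. On $L$, we have $\kappa-\nu g=0$. Taking expectations and adding \eqref{eq:c1},
\begin{align*}
\E[\lambda y;H]&\ge\nu\,\E[g(\tilde v+\tilde a)]+\E[(\kappa-\nu g)\tilde a]\\
&=\nu\,\E[g\tilde v]+\E[\kappa\tilde v]-\E[\kappa\tilde g]\\
&=\E[\kappa v]+\E[\kappa(\tilde v-v)]+\E[g(\nu\tilde v-\tilde\kappa)].
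\end{align*}
The second term is nonnegative by \eqref{eq:swap}, since $\kappa$ is nonincreasing in $v$. The third is nonnegative by \eqref{eq:kappa}. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Proposition \ref{prop:expost}}\label{pf:expost}

Take $q$ and $a$ from Proposition~\ref{prop:bad}.

\emph{Step 1: distrustful players.} For $t\in L$, let $\ell=F^{-1}(p)\in[0,c]$. We have $M(R(q))=p^2$ and, by \eqref{eq:Rprime}, $M'(R(q))=2ph(\ell)/(1-e(\ell))$. Define
\begin{equation}\label{eq:omega}
\omega=M'(R(q))Z(q)=\frac{2pe(\ell)}{1-e(\ell)}\le0,\qquad\text{so that}\qquad p+\omega=\psi(\ell).
\end{equation}
The convexity of $M$ and \eqref{eq:foc} give
\[
M(y)\ge p^2+M'(R(q))\bigl(y-R(q)\bigr)\ge p^2+\omega\,\E[p-\tilde p\mid t].
\]
This also holds when $p=0$, because then $M'(R(q))=\omega=0$.

If $t\in L$ and $\tilde t\in H$, then $p\le\tilde p$, so $\omega(p-\tilde p)\ge0$. Let $LL$ be the event that both signals are in $L$. By exchangeability,
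\begin{align*}
\E[M(y);L]+\E[p^2;H]-\E[p\tilde p]
&\ge\tfrac12\E[(p-\tilde p)^2]+\tfrac12\E[(\omega-\tilde\omega)(p-\tilde p);LL]\\
&\ge\tfrac12\E\bigl[(\psi(\ell)-\psi(\tilde\ell))(p-\tilde p);LL\bigr]\ \ge\ 0,
\end{align*}
where the last inequality is Assumption~\ref{A3}.

\emph{Step 2: trusting players.} For $z\in[-c,y^*)$, let $P_z$ equal $M$ on $[-c,z]$ and be affine on $[z,\infty)$, with $P_z(y^*)=1$. Since $M$ is increasing and convex and $M(y^*)\le1$, the function $P_z$ is nondecreasing and convex, and $P_z\ge M$ on $[-c,y^*]$.

On $H$, we have $p^2\le P_z(R(\max\{a,q^*\}))$. Indeed, the right side equals one if $a\le q^*$, and otherwise it is at least $M(R(a))=(1-a)^2$. Thus \eqref{eq:major} gives $\E[p^2;H]\le\E[P_z(y);H]$. Together with Step~1,
\begin{equation}\label{eq:price}
V_2(\Env)\le\E[P_z(y)]\qquad\text{for every environment and every }z\in[-c,y^*).
\end{equation}

\emph{Step 3: the choice of $z$.} We show that every $\gamma$ satisfies
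\begin{equation}\label{eq:inf}
\min\Bigl\{1,\ \inf_z\int P_z\,\dd\gamma\Bigr\}\le\Gamma(\gamma).
\end{equation}
This is clear if $\sigma=0$. Otherwise $\int_\sigma^1(Y-y^*)=0$ by continuity, and $z_0=\lim_{s\uparrow\sigma}Y(s)\le y^*$. If $z_0<y^*$, then $P_{z_0}$ equals $M$ at the quantiles below $\sigma$ and is affine at those above, so $\int P_{z_0}\,\dd\gamma=\Gamma(\gamma)$. If $z_0=y^*$, then $Y=y^*$ on $(\sigma,1)$, and $\int P_z\,\dd\gamma\to\Gamma(\gamma)$ as $z\uparrow y^*$ by bounded convergence.

Part~1 follows from \eqref{eq:price} and \eqref{eq:inf}. In Part~2, we have $\sigma=1$ and $\Gamma(\gamma)=\E[M(y)]$, which common beliefs attain by Lemma~\ref{lem:common}. For Part~3, choose $w$ with $(1+1/w)y^*<y(\pi)$. In a $(w,N)$-ladder, give the signals $1,\dots,w$ the index $\lb-c$ and all others the index $y(\pi)$. Apply Lemma~\ref{lem:ladder} and let $N\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop:exante}}\label{pf:exante}

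\emph{Upper bound.} By \eqref{eq:price}, \eqref{eq:bayes} and Jensen's inequality, every policy has $V_2\le\int P_z\,\dd\gamma_G$ for every $z$. Now apply \eqref{eq:inf}.

\emph{Lower bound.} Let $Y$ be the quantile function of $\gamma_G$. By randomizing at atoms, the designer can generate a variable $s$ that is uniform on $(0,1)$ under $\widehat G$ and satisfies $y(\pi)=Y(s)$. By assumption, $Y(s)>\lb-c>y^*$ for $s$ near one. The function $s\mapsto\int_s^1(Y-y^*)$ is concave, nonnegative at $\sigma$, and positive for $s<1$ near one. Hence $\sigma<1$, and the function is positive on $(\sigma,1)$.

Fix $\sigma_1\in(\sigma,1)$, and call $\{s>\sigma_1\}$ the pool. Its mean index exceeds $y^*$. Choose $y_1$ below that mean and $w$ such that $(1+1/w)y^*<y_1$. For large $N$, the index exceeds $\lb-c$ on the top fraction $w/N$ of the pool. Since $Y$ is integrable, the rest of the pool then also has mean index at least $y_1$, if $N$ is large enough.

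On the top fraction, draw $\theta$ uniformly from $\{1,\dots,w\}$. On the rest, draw it uniformly from $\{w+1,\dots,N\}$. Announce the pool publicly and tell player $i$ the number $\theta+\xi_i$. Conditional on the pool, $\theta$ is uniform on $\{1,\dots,N\}$, so these signals form a ladder. A signal $n\le w$ reveals that $\theta\le w$, and by \eqref{eq:bayes} its index exceeds $\lb-c$. Every index is an average of the means of the two parts of the pool, and so is at least $y_1$. By Lemma~\ref{lem:ladder}, both players cooperate in the pool in every equilibrium.

Divide $\{s<\sigma\}$ into finitely many cells on each of which $Y$ varies by at most $\eta$. Treat $\{\sigma\le s\le\sigma_1\}$ as one more cell, and announce the cell publicly. In a cell below $\sigma$, the common index is the cell's mean, which lies in $[-c,y^*)$. By Lemma~\ref{lem:common}, mutual cooperation there is at least $M$ evaluated at that mean. As $M$ is uniformly continuous, the resulting lower bound on $V_2$ tends to $\Gamma(\gamma_G)$ when $\eta\to0$ and $\sigma_1\to\sigma$. This proves Part~1.

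\emph{Part 2.} All indices are now nonnegative, so the equilibrium of Proposition~\ref{prop:bad} has $q=q_0=\delta(0)$ on $L$. Hence
\[
\E[p\tilde p]\le\E[p^2]=\E[M(y);L]+\E[p^2;H],\qquad
\E[p]=\E[1-\delta(y);L]+\E[p;H].
\]
These relations replace Step~1 of Appendix~\ref{pf:expost}. Steps~2 and~3 do not use Assumption~\ref{A3}. They remain valid with $p$ and $1-\delta$ in place of $p^2$ and $M$, since $1-\delta$ is increasing, convex and at most one. The lower bound uses Lemma~\ref{lem:common} only at nonnegative indices, where it gives both guarantees without any condition on $e$. \qed

\subsection{Proof of Proposition \ref{prop:partner}}\label{pf:partner}

Write $x=y+c\ge0$, and let $\mu_i$ be the marginal of $\mu$ on $T_i$.

\emph{Step 1: feasible environments.} By Bayes' rule, the probability that player $i$ is strategic, receives $t\in T_i$ and has an honest partner equals
\begin{equation}\label{eq:mass}
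(1-\varepsilon)^2\mu_i(t)\,x(t)/k.
\end{equation}
These probabilities sum to at most $\varepsilon(1-\varepsilon)$, so $\E[x]\le B$.

Conversely, take an environment with $\E[x]\le B$. Let a public coin decide whether the two roles are exchanged. This leaves $V_1$ and $V_2$ unchanged and makes each player's mean of $x$ at most $B$. Use $\mu$ when both players are strategic. When only player $i$ is, assign his signals the probabilities \eqref{eq:mass}, and with the remaining probability reveal that his partner is honest. So both suprema may be taken over all environments with $\E[x]\le B$.

\emph{Step 2: the cost of cooperation.} If $\lb>c$, take $q$ and $a$ from Proposition~\ref{prop:bad}. If $\lb\le c$, put $q^*=0$ and take any solution of \eqref{eq:eq}; one exists by the Schauder--Tychonoff theorem. In both cases,
\begin{equation}\label{eq:chord}
c+R(u)\ge x^*(1-u)\qquad\text{for }u\in[q^*,1],
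\end{equation}
because the left side is concave and equals $x^*$ at $q^*$ and $0$ at $1$. Moreover,
\begin{equation}\label{eq:Hcost}
\E[x;H]\ge x^*\E[p;H].
\end{equation}
For $\lb>c$, this follows from \eqref{eq:major} with $P(y)=y$: the quantity $c+R(\max\{a,q^*\})$ equals $x^*$ if $a\le q^*$, and is otherwise at least $x^*(1-a)\ge x^*p$. For $\lb\le c$, it holds because $x>c=x^*$ on $H$.

For $t\in L$, define $\chi=\mathbf 1\{p>0\}\,(c+Z(q)\tilde q)$, and let $\tilde\chi$ be the same expression with the roles exchanged. By \eqref{eq:foc} and $x\ge0$, we have $x\ge\E[\chi\mid t]$. Let $O$ be the event that both signals are in $L$ and $p\tilde p=0$. For $t\in L$, there are three cases.
\begin{itemize}
\item If $\tilde t\in H$, then $\tilde q\le q$ and $Z(q)\le0$. Hence $\chi\ge x^*p$ by \eqref{eq:chord}.
\item If $\tilde t\in L$ and $p\tilde p>0$, then, since $Z$ is decreasing,
\[
\chi+\tilde\chi\ge2c+R(q)+R(\tilde q)\ge x^*(p+\tilde p).
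\]
\item On $O$, we have $\chi=F^{-1}(p)$, where $F^{-1}(0)=0$.
\end{itemize}
Adding \eqref{eq:Hcost} and using exchangeability,
\begin{equation}\label{eq:budget}
B\ge x^*\E[p;O^c]+\E[F^{-1}(p);O].
\end{equation}

\emph{Step 3: upper bounds.} From \eqref{eq:budget}, $\E[p\tilde p]\le\E[p;O^c]\le B/x^*$.

For $V_1$, let $\alpha+\lambda x$ be a supporting line of $\operatorname{cav}J$ at $B$. It lies above $J$ on $[0,\infty)$, so $\alpha\ge0$, $\lambda\ge0$ and $\alpha+\lambda x^*\ge1$. It follows that $p\le\alpha+\lambda x^*p$. On $O$, put $\ell=F^{-1}(p)+F^{-1}(\tilde p)$. One of the two summands vanishes, so
\[
p+\tilde p=F(\ell)\le2J(\ell/2)\le2\alpha+\lambda\ell.
\]
Taking expectations over $O^c$ and $O$ and using \eqref{eq:budget}, we get $\E[p]\le\alpha+\lambda B=(\operatorname{cav}J)(B)$.

\emph{Step 4: lower bounds.} Let it be commonly known that one player has $x=0$ and the other has $x=2u$. The first defects for sure, so the second cooperates with probability $F(2u)$. This environment has $\E[x]=u$ and $V_1=F(2u)/2$.

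There are also environments with $V_1=V_2=1$ and $\E[x]$ arbitrarily close to $x^*$. For $\lb>c$, use Lemma~\ref{lem:ladder} with $y_1$ near $y^*$ and $N/w$ large. For $\lb\le c$, any positive index makes cooperation dominant.

Under a public lottery over environments, $\E[x]$, $V_1$ and $V_2$ are all averaged. For every $B_1\in(0,B)$, lotteries over the environments above with $\E[x]\le B$ therefore come arbitrarily close to $V_1=(\operatorname{cav}J)(B_1)$, and others reach $V_2=\min\{1,B_1/x^*\}$. Both expressions are continuous at $B>0$. \qed

\subsection{Proof of Proposition \ref{prop:rigid}}\label{pf:rigid}

\emph{Part 1.} In each environment, take $W$, $a$ and $q$ from Appendix~\ref{pf:bad}. Since $V_1\to1$, we have $\E[q]\to0$. Hence $\Pr(L)\le\E[q]/q_0\to0$ and $W(a)\le\E[q]/2\to0$. With $y^+=\max\{y,0\}$, it follows that $\E|y^+-y|\le c\Pr(L)\to0$.

For small $\eta>0$, let $u=q^*+\eta\operatorname{sign}(y^*-y^+)\in(0,q_0)$. Raising $u$ to $q_0$ on $L$ makes it admissible in \eqref{eq:W} and does not lower $\E[u\tilde u]$. So
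\[
W(a)\ge\tfrac12\E[u\tilde u]-\E[y^+\Phi(u)].
\]
Expand around $q^*$, using $(q^*)^2/2=y^*\Phi(q^*)$ and $q^*=y^*/Z(q^*)$. For a constant $K$ that depends only on $F$ and $c$,
\[
W(a)\ge\Phi(q^*)\bigl(y^*-\E[y^+]\bigr)+\frac{\eta}{Z(q^*)}\,\E|y^*-y^+|-K\eta^2\bigl(1+\E[y^+]\bigr).
\]
Along the sequence, this gives $\limsup\E|y^*-y^+|\le KZ(q^*)(1+y^*)\eta$. Now let $\eta\to0$.

\emph{Part 2.} Fix $\rho\in(y^*/\bar y,1)$. Let $A$ be a set of signals such that $y(t)\le\rho\bar y$ and $\Pr(\tilde t\in A\mid t)\ge\rho$ for all $t\in A$. (Such a set is an evident $\rho$-belief event in the sense of \citealp{MS}.) If a profile satisfies $q\ge\bar q$ on $A$, so does the best response to it. Indeed, the response is at least $q_0>\bar q$ on $A\cap L$, and at least $\beta(\rho\bar y,\rho\bar q)=\bar q$ on $A\cap H$. By the Schauder--Tychonoff theorem, some equilibrium has $q\ge\bar q$ on $A$. Thus
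\begin{equation}\label{eq:evident}
V_1\le1-\bar q\,\Pr(A).
\end{equation}

If the claim failed, some sequence of environments with public or independent signals would satisfy the hypotheses of Part~1. Along it, $\Pr(y\le\rho\bar y)\to1$. For public signals, let $A$ consist of the signals at which both indices are at most $\rho\bar y$. For independent signals, let $A=\{t:y(t)\le\rho\bar y\}$. In either case, $A$ eventually has the required properties and $\Pr(A)\to1$. By \eqref{eq:evident}, this contradicts $V_1\to1$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{pf:sharp}

By continuity, there are $0<\ell_1<\ell_2<c$ with $\psi(\ell_1)>\psi(\ell_2)$. Let $p_j=F(\ell_j)$ and $q_j=1-p_j$. Give each player a signal $j\in\{1,2\}$, each value with probability one half, such that the two signals differ with probability $\eta$. Give signal $j$ the index
\[
y_j=Z(q_j)\bigl[(1-\eta)q_j+\eta q_{3-j}\bigr]=R(q_j)+\eta Z(q_j)(p_j-p_{3-j})\in(-c,0).
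\]
Defecting with probability $q_j$ at signal $j$ is an equilibrium, and it is unique by Lemma~\ref{lem:common}. Hence
\[
V_2=\tfrac12(p_1^2+p_2^2)-\tfrac\eta2(p_1-p_2)^2.
\]
By \eqref{eq:omega}, $M(y_j)=p_j^2+\eta\,(\psi(\ell_j)-p_j)(p_j-p_{3-j})+o(\eta)$. Therefore
\[
\E[M(y)]-V_2=\tfrac\eta2\bigl(\psi(\ell_1)-\psi(\ell_2)\bigr)(p_1-p_2)+o(\eta),
\]
which is negative for small $\eta>0$. \qed

\end{document}
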